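\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{rema}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{defin}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\bn}{\mathbf{n}}

\title{QUADRATIC MINIMAX: A DIMENSION-FREE NUMBER OF CANDIDATES AND THE SMALLEST EXCEPTIONAL SET}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $k$ environments, each with a square integrable response and $p$ square integrable covariates, and the set $\B$ of minimizers of a maximum of $m$ affine combinations of their quadratic risks. Kennerberg and Wit proposed to estimate $\B$ from finitely many candidates, consistently outside an unspecified null set of parameters. We sharpen both parts of their theorem and allow weights of mixed sign. First, extreme eigenvectors yield $(2k/\eta)^{O(k)}$ candidates, a number free of $p$ and $m$, which represent every connected component of the solution set at accuracy $\eta$. The non-convex problem is thereby solved globally in $(2k/\eta)^{O(k)}(p^3+m)$ operations, where the known general methods need $p^{O(k)}$. The exponent $O(k)$ is optimal under the exponential time hypothesis. Second, we determine the smallest possible exceptional set. Our estimator is strongly consistent in Hausdorff distance at every parameter where $\B$ is continuous, and no estimator that is consistent almost everywhere is consistent at any other parameter. Any prescribed extra integrability, however slight, removes the exception. We also characterize the weights for which $\B$ is almost everywhere finite, and apply the method to structural equation models.
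\end{abstract}

\section{Introduction}
A minimax procedure is judged by its least favourable case. When data come from several environments, this leads to the linear predictor that minimizes the largest of several combinations of the environments' risks. Criteria of this kind define maximin effects \citep{MB}, minimax regret regression \citep{Mo} and risk extrapolation \citep{Krueger}. Once some weights are negative the criterion need not be convex, and it may have many minimizers.

\citet{KW} study the estimation of the whole set $\B$ of minimizers under second moments only. Their main theorem states that, outside a null set of second moment matrices, $\B$ is finite and can be recovered from an explicit finite set of candidates. (The statement needs two corrections, see Remark~\ref{rem:KW}.) This raises two questions. How many candidates are needed, and at what cost? And which parameters really have to be excluded?

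On the first question, fast algorithms are known for the convex worst-group problem \citep{MP}, and for two quadratics, where there is a hidden convexity \citep{HK,WK}. For a general number $k$ of quadratics, the best methods we know of are the algebraic ones of \citet{Barvinok}, \citet{GP} and \citet{Bienstock}. They are exact or of high precision, but cost $p^{O(k)}$ or more. We show that at any given accuracy the search can be confined to subspaces of dimension at most $(k+1)(k+2)$, spanned by extreme eigenvectors of combinations of the moment matrices. The dependence on $p$ then becomes cubic for every $k$, at the price of a polynomial dependence on the accuracy. Extreme eigenvectors are the classical way to compute the \emph{convex hull} of a numerical range \citep{Johnson}. Here they recover the non-convex range itself, together with the components of its approximate fibres. The idea that eigenvalue counts of linear combinations govern the topology of a system of quadrics is due to Agrachev, see \citet{AL}, and it guided our proof.

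On the second question, sets of near-minimizers are known to be consistent in Hausdorff distance when the tolerance dominates the sampling error \citep{CHT,BJ}. One-sided rates are known under subgaussian and growth conditions \citep{ZEI}. We use the same relaxation. Under second moments alone, however, the sampling error can decay arbitrarily slowly, and we prove that the discontinuity points of $\B$ are then an obstruction for every estimator. The construction of a bad distribution follows the idea used for means by \citet{DP}. It does not transfer directly, because rare large observations can only \emph{increase} a second moment matrix. The new step is that every discontinuity of $\B$ can be seen from below in the Loewner order.

Section~\ref{sec:problem} fixes the setting. Section~\ref{sec:est} contains the estimator, the two theorems and the algorithm. Section~\ref{sec:sem} treats structural equation models, and Section~\ref{sec:proof} proves the theorems.

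\section{The problem}\label{sec:problem}
All vectors are columns, and $\|\cdot\|$ is the Euclidean or the operator norm. Environment $u\in\{1,\dots,k\}$ is a square integrable random vector $Z_u=(X_u,Y_u)\in\R^p\times\R$. With $\theta_u=\E[Z_uZ_u^T]$ and $z(\beta)=(-\beta,1)$, its risk is
$$R_u(\beta)=\E\left[(Y_u-\beta^TX_u)^2\right]=z(\beta)^T\theta_uz(\beta).$$
Let $\Theta$ be the cone of positive definite matrices of order $p+1$. The parameter is $\theta=(\theta_1,\dots,\theta_k)\in\Theta^k$. A quadratic polynomial in $\beta$ comes from a matrix in $\Theta$ exactly when it is strictly convex and everywhere positive.

Given known intercepts $\kappa_i\in\R$ and weights $w_i\in\R^k$, $1\le i\le m$, denote
\begin{itemize}
\item $R=(R_1,\dots,R_k)$ and $\phi(r)=\bigvee_{i=1}^m(\kappa_i+\langle w_i,r\rangle)$ for $r\in\R^k$,
\item $f=\phi\circ R$ and $v=\inf_\beta f(\beta)$.
\end{itemize}
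The object to be estimated is
$$\B=\arg\min_{\beta\in\R^p}f(\beta).$$
We write $R_\theta$, $f_\theta$, $v(\theta)$ and $\B(\theta)$ to display the parameter. Our only assumption on the weights is
\begin{equation}\label{A}
\mathrm{conv}\{w_1,\dots,w_m\}\text{ contains a non-zero vector with non-negative entries.}
\end{equation}
This covers the setting of \citet{KW}, where each $w_i$ is non-zero with entries of one sign, and at least one $w_i$ is non-negative.

Let $P=\{r:\phi(r)=\inf\phi\}$. This is a polyhedron, which is empty if $\phi$ is unbounded below. If $R^{-1}(P)\ne\emptyset$, then $\B=R^{-1}(P)$. Put
$$\ell=k-\dim P\ \text{ if }P\cap(0,\infty)^k\neq\emptyset,\qquad \ell=\infty\ \text{ otherwise.}$$
For example, $\ell=\infty$ if the $w_i$ are linearly independent.

We use the following facts on semialgebraic sets \citep{BCR}. Sets defined from them by first order formulas are semialgebraic. They have finitely many connected components, each path connected. The finite members of a semialgebraic family have bounded cardinality. The boundary of a semialgebraic set is Lebesgue null, and a semialgebraic function on an open set is $C^1$ outside a closed semialgebraic null set.

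\section{Estimation of the population minimizer}\label{sec:est}
From environment $u$ we observe the first $n_u$ terms of an i.i.d.\ sequence $Z_{u,1},Z_{u,2},\dots$ of copies of $Z_u$. Let $\bn=(n_1,\dots,n_k)$. Limits are taken as $n=\min_un_u\to\infty$. Let
\begin{itemize}
\item $\hat\theta_u=n_u^{-1}\sum_{j\le n_u}Z_{u,j}Z_{u,j}^T$,
\item $\hat R=R_{\hat\theta}$ and $\hat f=f_{\hat\theta}$,
\item $\hat s(\beta)=1+\sum_u\hat R_u(\beta)$.
\end{itemize}

\subsection{Consistency}
Write $d(\cdot,\cdot)$ for the smallest distance between points or sets, and $d_H$ for the Hausdorff distance.

\begin{defin}
For finite sets, $S_n\longrightarrow S$ means that $d_H(S_n,S)\to0$ and $|S_n|=|S|$ for large $n$. This is the stronger of the two modes of convergence in \citet{KW}.
\end{defin}

\begin{defin}
$N_*$ is the set of points of $\Theta^k$ at which $\theta\mapsto\B(\theta)$ is not continuous with respect to $d_H$.
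\end{defin}

\begin{prop}\label{prop:basic}
For $\theta\in\Theta^k$ there are a closed ball $\mathcal V\subset\Theta^k$ around $\theta$ and a closed ball $Q\subset\R^p$ such that $\{f_\vartheta\le v(\vartheta)+1\}\subset Q$ for all $\vartheta\in\mathcal V$. The set $\B(\theta)$ is non-empty and compact, and $v$ is Lipschitz on $\mathcal V$. If $\vartheta^j\to\theta$ and $f_{\vartheta^j}(\beta^j)-v(\vartheta^j)\to0$, then $d(\beta^j,\B(\theta))\to0$.
\end{prop}
\begin{proof}
A maximum dominates every convex combination. So by \eqref{A} there are $a,b>0$ with $f_\vartheta(\beta)\ge a\|\beta\|^2-b$ for all $\vartheta$ in a small ball $\mathcal V$. Also $v(\vartheta)\le f_\vartheta(0)$ is bounded there. This gives $Q$ and the claim on $\B(\theta)$. The maps $\vartheta\mapsto f_\vartheta(\beta)$, $\beta\in Q$, are uniformly Lipschitz, so their infimum $v$ is Lipschitz. Finally, the $\beta^j$ eventually lie in $Q$, and each of their limit points minimizes $f_\theta$.
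\end{proof}

The next proposition describes $\B$ at almost every parameter.

\begin{prop}\label{prop:generic}
There is a semialgebraic null set $N\supset N_*$, closed in $\Theta^k$, outside which $|\B|\in\mathbb N\cup\{\infty\}$ is locally constant and one of the following holds:
\begin{itemize}
\item $R^{-1}(P)=\emptyset$ and $\B$ is a single point;
\item $\B=R^{-1}(P)$, and this set has dimension $p-\ell\ge0$.
\end{itemize}
The set $\B$ is finite for almost every $\theta$ if and only if $\ell\ge p$. It is a single point for almost every $\theta$ if and only if $\ell>p$, and in that case $N_*=\{\theta:|\B(\theta)|>1\}$.
\end{prop}
\begin{proof}
A semialgebraic set-valued map with closed values is continuous outside a set of smaller dimension than its domain \citep{DPang}. As $\B$ is locally bounded, the semialgebraic set $N_*$ is null. The finitely many level sets of $|\B|$ are semialgebraic and have null boundaries. We put into $N$ these boundaries, the closure of $N_*$, and a closed semialgebraic null set outside which $v$ is $C^1$.

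Suppose that $v$ is differentiable at $\theta$ and $R^{-1}(P)=\emptyset$. We use the usual envelope argument. Let $\beta\in\B$ and $z=z(\beta)$. The function $\vartheta\mapsto f_\vartheta(\beta)$ is a maximum of affine functions, dominates $v$, and equals $v$ at $\theta$. Hence $\nabla v(\theta)$ is one of its subgradients, that is,
$$\nabla v(\theta)=(\mu_1zz^T,\dots,\mu_kzz^T)\quad\text{for some }\mu\in\partial\phi(R(\beta)).$$
Since $R(\beta)\notin P$, we have $\mu\ne0$. Thus $\nabla v(\theta)$ has a non-zero block, and the range of any such block determines $z$. So $\beta$ is unique.

For each non-empty face $F$ of $P$, including $P$ itself, let $\pi_F:\R^k\to\R^{k-\dim F}$ be an affine surjection that vanishes on $F$. Changing the last diagonal entries of the $\theta_u$ adds an arbitrary constant vector to $R$. By the theorems of Sard and Fubini, $0$ is therefore a regular value of every $\pi_F\circ R$, except on a semialgebraic null set of parameters. We add its closure to $N$. Let $\theta\notin N$, and let $R(\beta)$ lie in the relative interior of $F$. Near $R(\beta)$, the set $P$ is the preimage under $\pi_F$ of a cone of dimension $\dim P-\dim F$. By the submersion theorem, $R^{-1}(P)$ has dimension $p-(k-\dim F)+(\dim P-\dim F)=p-\ell$ near $\beta$. This proves the alternative and both ``if'' statements.

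Now let $\ell\le p$. Choose $r\in(0,\infty)^k$ in the relative interior of $P$. Choose $a_1\in(0,\infty)^k$ and $a_2,\dots,a_p\in\R^k$ which, together with the directions of $P$, span $\R^k$. For small $t>0$,
$$R(\beta)=r+t\Big((\|\beta\|^2-1)a_1+\sum_{j\ge2}\beta_ja_j\Big)$$
comes from some $\theta\in\Theta^k$. At both points $(\pm1,0,\dots,0)$ we have $R=r$, and $\pi_P\circ R$ is a submersion. So $|R_\vartheta^{-1}(P)|\ge2$ for all $\vartheta$ near $\theta$. With the alternative, this proves both ``only if'' statements.

By Proposition~\ref{prop:basic}, $\B$ is continuous wherever it is a single point. If $\ell>p$, such parameters are dense, and a limit of singletons is a singleton. This gives the formula for $N_*$.
\end{proof}

We now define the estimator. Fix a non-decreasing unbounded function $L:[0,\infty)\to[1,\infty)$, which may grow arbitrarily slowly, and put
$$\epsilon_n=\frac14\left(n^{-1/8}+\frac1{L(n^{1/4})}\right),\qquad \rho_n=\frac{1}{\log(1/\epsilon_n)}.$$
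Let $\C$ be the finite candidate set $\C_\eta$ of Section~\ref{sec:cand}, with $\eta=\epsilon_n^2$. Denote
\begin{itemize}
\item $\hat t=\epsilon_n+\min_{\beta\in\C}\hat f(\beta)$,
\item $\hat B^+(\bn)=\{\beta\in\R^p:\hat f(\beta)\le\hat t\}$, a set given by $m$ explicit quadratic inequalities,
\item $\hat B(\bn)$, a greedily chosen maximal subset of $\C\cap\hat B^+(\bn)$ whose points are more than $\rho_n$ apart.
\end{itemize}
As long as $\hat\theta\notin\Theta^k$, we set both estimators to $\{0\}$. All choices are made by a fixed measurable rule.

\begin{thm}\label{thm:main}
Assume \eqref{A} and let $\theta\in\Theta^k$.
\begin{itemize}
\item[(a)] If $\theta\notin N_*$, then almost surely
\begin{equation}\label{cons}
d_H(\hat B^+(\bn),\B)\to0\quad\text{and}\quad d(\hat B(\bn),\B')\to0
\end{equation}
for every connected component $\B'$ of $\B$. If $\theta\notin N$ and $\B$ is finite, then $\hat B(\bn)\longrightarrow\B$ almost surely.
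\item[(b)] If $\E[\|Z_u\|^2L(\|Z_u\|^2)]<\infty$ for all $u$, then no $\theta\in\Theta^k$ is excluded. Almost surely \eqref{cons} holds, and $\hat B(\bn)\longrightarrow\B$ if $\B$ is finite.
\item[(c)] No point can be removed from $N_*$ in (a). Let $\tilde B_n$ be any estimator with non-empty compact values, based on $k$ independent samples of size $n$. Suppose that $d_H(\tilde B_n,\B)\to0$ in probability for all finitely supported distributions whose parameter lies in some dense set $\mathcal D\subset\Theta^k$. Then for every $\theta\in N_*$ there are centred distributions with parameter $\theta$, and $c>0$, such that
$$\limsup_{n\to\infty}\mathbb P\big(d_H(\tilde B_n,\B)\ge c\big)=1.$$
\item[(d)] Given $\hat\theta$, both estimators are computed in $(2k/\epsilon_n)^{O(k)}(p^3+m)$ operations. For $L(x)=\log(e+x)$ this is $(k\log n)^{O(k)}(p^3+m)$.
\end{itemize}
\end{thm}

The candidates also satisfy a guarantee at every sample size, which is Theorem~\ref{thm:cand} below.

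\begin{rema}
The set $N_*$ can be non-empty for the weights of \citet{KW}. Take $p=1$ and $f=R_1\vee(4-R_2)$, so that $\ell=\infty$. At $\theta_1=\theta_2=I$ we have $\B=\{-1,1\}$. In general, when $\ell>p$, second moments suffice exactly where the minimizer is unique. The optimality in (c) concerns $d_H$. We do not claim that the larger null set $N$, which is used only for the number of points, is minimal.
\end{rema}

\begin{rema}\label{rem:KW}
Theorem 1 of \citet{KW} needs two corrections. First, $\B$ need not be finite almost everywhere. For $f=R_1\vee(2-R_1)$ and $p\ge2$, it is the ellipsoid $\{R_1=1\}$ whenever $\min R_1<1$. Proposition~\ref{prop:generic} gives the exact condition. Second, their candidates are the stationary points of single combinations and the minimizers along pairwise ties, and these do not suffice. Let $f=R_1\vee R_2\vee R_3$ with $R_u(\beta)=1+\|\beta-b_u\|^2$, where the $b_u$ form an equilateral triangle in $\R^2$. Those candidates are the vertices and the midpoints of the sides, while the minimizer is the centre. This persists under small changes of $\theta$.
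\end{rema}

\subsection{The candidate set}\label{sec:cand}
The candidates depend on the data and on an accuracy $\eta\in(0,1)$, but not on the weights or intercepts. Let $e$ be the last coordinate vector of $\R^{p+1}$ and
$$S=ee^T+\sum_u\hat\theta_u .$$
Here we assume only that $S$ is invertible, that is, that the pooled design has full column rank. Put
$$M_u=S^{-1/2}\hat\theta_uS^{-1/2},\qquad M(\mu)=\sum_u\mu_uM_u,\qquad q(x)=(x^TM_ux)_{u=1}^k .$$
Since $M_u\succeq0$ and $\sum_uM_u\preceq I$, we have $\|M(\mu)\|\le\|\mu\|_\infty$. For a unit vector $x$ with $\zeta(x):=e^TS^{-1/2}x\ne0$, define $\beta(x)$ by $z(\beta(x))=S^{-1/2}x/\zeta(x)$.

\subsubsection{Algorithm for computing the candidates}
\begin{enumerate}
\item Let $\delta=1/\lceil8k/\eta\rceil$. Divide $[-1,1]^k$ into cubes of side $\delta$, and each cube into $k!$ simplices according to the order of the coordinates. This is the triangulation of \citet{Kuhn}.
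\item For each vertex $\nu$, let $\tilde M_\nu$ be $M(\nu)$ or any symmetric matrix within $\delta$ of it. Let $U_\nu$ be spanned by orthonormal eigenvectors for its $k+2$ smallest eigenvalues. If $p+1\le k+2$, let $U_\nu=\R^{p+1}$. For each simplex $\Delta$, let $V_\Delta$ be the sum of the $U_\nu$ over its vertices. Thus $\dim V_\Delta\le(k+1)(k+2)$.
\item For each $\Delta$ and each $c\in[0,1]^k\cap\delta\mathbb Z^k$, find a point in every connected component of the set of $(x,y)\in V_\Delta\times\R^{k+1}$ with
\begin{equation}\label{small}
\|x\|^2=1,\qquad \|y\|^2=k\delta^2/4,\qquad q_u(x)=c_u+y_u\quad(1\le u\le k).
\end{equation}
\item Let $\C_\eta$ consist of $0$ and of $\beta(x)$ for all points found with $\zeta(x)\ne0$.
\end{enumerate}
Step 3 uses Theorem 1.2 of \citet{GP}. For $a$ quadratic equations in $b$ real unknowns, it computes in $(2b)^{O(a)}$ arithmetic operations a finite set meeting every component of the solution set. The points are given by roots of univariate polynomials of degree $(2b)^{O(a)}$, and bit sizes grow by at most a factor of the same order. In \eqref{small}, $a=k+2$ and $b=O(k^2)$, whatever $p$ is.

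We count arithmetic operations. As usual, a symmetric eigendecomposition of order $p+1$ is charged $O(p^3)$, and the real roots of a univariate polynomial are charged a fixed power of its degree. The constants in $O(k)$ are absolute.

\begin{thm}\label{thm:cand}
The set $\C_\eta$ has at most $(2k/\eta)^{O(k)}$ points and is computed in $(2k/\eta)^{O(k)}p^3$ operations. Every $\beta^0\in\R^p$ with $4\eta\hat s(\beta^0)\le1$ is joined to a point of $\C_\eta$ by a path along which
$$\sum_{u=1}^k|\hat R_u(\beta)-\hat R_u(\beta^0)|\le4\eta\,\hat s(\beta^0)^2 .$$
In particular, let $W=\max_{i,u}|w_i(u)|$. Then every such $\beta^0$ that minimizes $\hat f$ is joined to a candidate within $\{\hat f\le\min\hat f+4W\eta\,\hat s(\beta^0)^2\}$.
\end{thm}

The bound involves no eigenvalue gap, condition number or genericity assumption.

\begin{rema}\label{rem:round}
Step 2 allows a backward error. Moreover, the proof uses only $9\eta/8$ of an allowance of $2\eta$ for the error in $q$. So the matrices in step 3 and the output can also be rounded. For rational input, the bit complexity is then $(2k/\eta)^{O(k)}$ times a fixed polynomial in the input length. One can also avoid polynomial equations altogether. Since $\|q(x)-q(x')\|_1\le2\|x-x'\|$ for unit vectors, step 3 may be replaced by an $\eta/4$-net of the unit sphere of each $V_\Delta$. The exponent then becomes $O(k^2)$.
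\end{rema}

The exponent $O(k)$ cannot be lowered, even for the weights of \citet{KW}.

\begin{prop}
Assume the exponential time hypothesis. No algorithm finds $\min\hat f$ to within $\epsilon$, for rational input of length $\Lambda$, in time $g(k)(\Lambda/\epsilon)^{o(k)}$ with $g$ computable. This remains true if $S$ is invertible, $W\le1$, $\kappa_i\ge0$, each $w_i$ has entries of one sign, and $\hat s\le k+1$ at every minimizer.
\end{prop}
\begin{proof}
Under the hypothesis, the existence of a clique of size $p$ in a graph on $J+1$ vertices cannot be decided in time $g(p)J^{o(p)}$ \citep{CHKX}. Label the vertices $0,1/J,\dots,1$ and put $h=1/(2J)$. Take the $k=2p$ risks $\beta_j^2$ and $(1-\beta_j)^2$. Let $\hat f$ be the maximum of
\begin{itemize}
\item $\beta_j(\beta_j-1)$, for all $j$;
\item $h^2-(\beta_j-a)^2$, for all $j$ and all midpoints $a$ of consecutive labels;
\item $h^2-(\beta_i-a)^2-(\beta_j-b)^2$, for all $i\ne j$ and all labels $a,b$ that are equal or not joined by an edge.
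\end{itemize}
Since $(t-a)^2=(1-a)t^2+a(1-t)^2-a(1-a)$, these are affine combinations of the risks, with weights of one sign and $W\le1$.

The labels of a clique give $\hat f\le0$. Conversely, let $\hat f(\beta)<h^2/4$. The first two families force each $\beta_j$ to lie within $h/2$ of a label, and the third forces these labels to form a clique. So accuracy $h^2/10$ decides the problem, and $\Lambda$ is polynomial in $J$. At a minimizer $\hat f\le\hat f(0)\le h^2$. Hence $\beta_j^2+(1-\beta_j)^2\le1+2h^2\le2$ and $\hat s\le k+1$. Adding $1$ to $\hat f$ makes all intercepts non-negative.
\end{proof}

\section{An application to structural equation models (SEMs)}\label{sec:sem}
Following \citet{KW}, let a shift $A$ generate the environment
$$Z^A=(I-B)^{-1}(\varepsilon+A).$$
Here $B$ is a random matrix with $I-B$ invertible, and $\E[\varepsilon A^T\mid B]=0$. The noise $\varepsilon$, the shifts and the environments, including $Z^0$, are square integrable. Let $R_A$ be the risk of $Z^A$ and $\Sigma_A=\E[AA^T\mid B]$. We observe the environments of $A_1,\dots,A_k$.

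Kennerberg and Wit treat shifts dominated by one of the observed ones. To go beyond the observed shifts, fix $\gamma\ge0$ and let
$$f(\beta)=\bigvee_{i=1}^k\Big((1+k\gamma)R_{A_i}(\beta)-\gamma\sum_{u=1}^kR_{A_u}(\beta)\Big).$$
This is the criterion of \citet{Krueger}. \citet{WHBG} minimize it efficiently under identification conditions on the interventions. Its weights have mixed signs, but their average is $(1/k,\dots,1/k)$. So \eqref{A} holds and Theorem~\ref{thm:main} applies. The following needs no identification condition.

\begin{prop}
(i) Suppose $\Sigma_A\preceq\sum_uw(u)\Sigma_{A_u}$ a.s., where $\sum_uw(u)=1$ and all $w(u)\ge-\gamma$. Then $R_A\le f$.

(ii) Suppose that $S$ is invertible and that each response has sample second moment at most $1$. For $\epsilon\in(0,1)$, one can compute in $(2k(1+\gamma)/\epsilon)^{O(k)}p^3$ operations a finite set to which every global minimizer of $\hat f$ is joined within $\{\hat f\le\min\hat f+\epsilon\}$.
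\end{prop}
\begin{proof}
(i) Put $a=(I-B)^{-T}z(\beta)$. Conditioning on $B$ gives $R_A(\beta)=R_0(\beta)+\E[a^T\Sigma_Aa]$. Hence $R_A\le\sum_uw(u)R_{A_u}$. The admissible $w$ form a simplex whose vertices are the weights of $f$.

(ii) We have $\hat f\ge k^{-1}\sum_u\hat R_u$ and $\hat f(0)\le1+k\gamma$. So minimizers exist and satisfy $\hat s\le s_*:=1+k(1+k\gamma)$. Also $W\le1+k\gamma$. Apply Theorem~\ref{thm:cand} with $\eta=\epsilon/(4(1+k\gamma)s_*^2)$.
\end{proof}

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:cand}}\label{sec:proof}
We begin with six lemmas. The first four show that the subspaces $V_\Delta$ suffice, and the last two are used for the statistical statements.

The plan for the first part is as follows. To each multiplier $\mu$ we attach, continuously, a unit vector that is almost as good as a given $x_0$ for the form $M(\mu)$. A fixed point argument turns this into one vector that is close to $x_0$ for all $k$ forms at once. A penalty pushes that vector towards some $V_\Delta$.

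\begin{lemma}\label{lem:D}
There is a Lipschitz map $D$ from $[-1,1]^k$ to the positive semidefinite matrices with the following property. If $\mu\in\Delta$, then $x^TD(\mu)x\ge d(x,V_\Delta)^2$ for all $x$, and $D(\mu)$ vanishes on $U_\nu$ for some vertex $\nu$ of $\Delta$.
\end{lemma}
\begin{proof}
Let $b_\nu(\mu)$ be the barycentric coordinate of $\mu$ at the vertex $\nu$, extended by zero outside the simplices containing $\nu$. Put $c_\nu=b_\nu/\max_{\nu'}b_{\nu'}$. These functions are Lipschitz, because the denominator is at least $1/(k+1)$. For $t\in(0,1]$, let $\Pi(\mu,t)$ be the orthogonal projection onto the sum of those $U_\nu$ with $c_\nu(\mu)\ge t$. Set
$$D(\mu)=\int_0^1(I-\Pi(\mu,t))\,dt .$$
We have $\Pi(\mu,t)=\Pi(\mu',t)$ unless $t$ lies between $c_\nu(\mu)$ and $c_\nu(\mu')$ for some $\nu$. So $D$ is Lipschitz. If $\mu\in\Delta$, the range of $\Pi(\mu,t)$ lies in $V_\Delta$, and it contains $U_\nu$ whenever $c_\nu(\mu)=1$. Both claims follow.
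\end{proof}

For the next two lemmas assume $p+1>k+2$ and fix a unit vector $x_0$. For $\mu\in[-1,1]^k$ and $\tau\ge0$, define
$$H(\mu,\tau)=M(\mu)-\langle\mu,q(x_0)\rangle I+\tau D(\mu),\qquad \Psi(\mu,\tau)=\big(\eta I-H(\mu,\tau)\big)_+ .$$
Here $(\cdot)_+$ replaces negative eigenvalues by zero. It is the Frobenius projection onto the positive semidefinite cone, so $\Psi$ is locally Lipschitz. The range of $\Psi$ is spanned by the eigenvectors of $H$ with eigenvalue below $\eta$.

\begin{lemma}\label{lem:rank}
At every $(\mu,\tau)$, either $\operatorname{rank}\Psi\ge k+2$ or $\Psi x_0\ne0$.
\end{lemma}
\begin{proof}
Take $\nu$ from Lemma~\ref{lem:D} and put $H'=\tilde M_\nu-\langle\mu,q(x_0)\rangle I$. Since $\|\mu-\nu\|_\infty\le\delta$, we have $\|H'-H(\mu,0)\|\le2\delta$. As $x_0^TH(\mu,0)x_0=0$ and $D(\mu)$ vanishes on $U_\nu$,
\begin{equation}\label{close}
x_0^TH'x_0\le2\delta,\qquad \|(H-H')\xi\|\le2\delta\|\xi\|\quad\text{for }\xi\in U_\nu .
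\end{equation}
Let $a_1\le a_2\le\cdots$ be the eigenvalues of $H'$, with orthonormal eigenvectors $\xi_j$ of which the first $k+2$ span $U_\nu$. Recall that $\delta\le\eta/(8k)$.

If $a_{k+2}<\eta/2$, then $\xi^TH\xi<\eta/2+2\delta<\eta$ for all unit $\xi\in U_\nu$. By the min-max principle, $\operatorname{rank}\Psi\ge k+2$.

Now let $a_{k+2}\ge\eta/2$, and suppose that $\Psi x_0=0$. Then $x_0$ is a combination of eigenvectors of $H$ with eigenvalues at least $\eta$. Consider the at most $k+1$ indices $j$ with $a_j<\eta/2$. For each of them we can write $x_0=(H-a_jI)y$ with $\|y\|\le1/(\eta-a_j)$. By \eqref{close},
$$|\langle x_0,\xi_j\rangle|=|\langle y,(H-H')\xi_j\rangle|\le\frac{2\delta}{\eta-a_j}.$$
Using $t/(t+\eta/2)^2\le1/(2\eta)$ for $t>0$, we get
$$x_0^TH'x_0\ge\frac\eta2-\sum_{a_j<\eta/2}\Big(\frac\eta2-a_j\Big)\frac{4\delta^2}{(\eta-a_j)^2}\ge\frac\eta2-\frac{2(k+1)\delta^2}{\eta}\ge\frac{7\eta}{16}.$$
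This contradicts \eqref{close}, since $2\delta\le\eta/4$.
\end{proof}

\begin{lemma}\label{lem:g}
For every $T>0$ there are unit vectors $g$, arbitrarily close to $x_0$, such that $\Psi g\ne0$ on all of $[-1,1]^k\times[0,T]$.
\end{lemma}
\begin{proof}
The set of $(\mu,\tau)$ in this box with $\operatorname{rank}\Psi\le k+1$ is compact, and $\Psi x_0\ne0$ on it by Lemma~\ref{lem:rank}. So $\Psi g\neq0$ on it for all $g$ near $x_0$.

Its complement is covered by finitely many relatively open sets, on each of which a fixed minor of $\Psi$ of order $k+2$ is non-zero. On such a set, the equation $\Psi g=0$ determines $k+2$ coordinates of $g$ as a locally Lipschitz function of $(\mu,\tau)$ and the other $p-k-1$ coordinates. These are $(k+1)+(p-k-1)=p$ variables in all. The solutions $g$ therefore lie in a locally Lipschitz image of a subset of $\R^p$, which is null in $\R^{p+1}$. Choose $g$ near $x_0$ outside these null sets and normalize it.
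\end{proof}

\begin{lemma}\label{lem:key}
Let $x_0$ be a unit vector and
$$K=\{x:\|x\|=1,\ \|q(x)-q(x_0)\|_1\le\eta\}.$$
The connected component $K_0$ of $K$ that contains $x_0$ meets some $V_\Delta$.
\end{lemma}
\begin{proof}
This is trivial if $p+1\le k+2$. Otherwise, suppose that it fails. Since $K_0$ is compact, $\omega=d(K_0,\bigcup_\Delta V_\Delta)>0$. Put $T=\omega^{-2}$. The set $K_0$ contains a spherical cap around $x_0$, so Lemma~\ref{lem:g} provides a vector $g\in K_0$. On $[-1,1]^k\times[-1,T]$, let $\sigma(\mu,\tau)$ be the unit vector in the direction of
$$\begin{cases}\Psi(\mu,\tau)g,&\tau\ge0,\\ \big((1+\tau)\Psi(\mu,0)+|\tau|I\big)g,&\tau\le0.\end{cases}$$
This vector is never zero, so $\sigma$ is continuous. Also $\sigma(\mu,-1)=g$. We claim that $x=\sigma(\mu,\tau)$ satisfies
\begin{equation}\label{section}
\langle\mu,q(x)-q(x_0)\rangle+\max(\tau,0)\,x^TD(\mu)x\le\eta .
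\end{equation}
The left side equals $x^TH(\mu,\max(\tau,0))x$. For $\tau\ge0$ the claim holds because $x$ is in the range of $\Psi(\mu,\tau)$. For $\tau<0$, use an eigenbasis of $H(\mu,0)$, with eigenvalues $\lambda_j$. The coordinates of $x$ are proportional to $h_jg_j$, where $h_j=(1+\tau)(\eta-\lambda_j)_++|\tau|$. We have $h_j=|\tau|$ if $\lambda_j\ge\eta$, and $h_j\ge|\tau|$ otherwise. Hence
$$\sum_j(\lambda_j-\eta)h_j^2g_j^2\le\tau^2\sum_j(\lambda_j-\eta)g_j^2=\tau^2\big(\langle\mu,q(g)-q(x_0)\rangle-\eta\big)\le0,$$
because $g\in K$. This proves \eqref{section}.

Since $K$ has finitely many components, $K_0$ and $K\setminus K_0$ are disjoint compact sets. Choose a continuous function $\chi$ from the unit sphere to $[-1,T]$ that equals $T$ on $K_0$ and $-1$ on $K\setminus K_0$. Let $\mathrm{pr}$ be the Euclidean projection onto $[-1,1]^k$. By Brouwer's theorem, the map
$$(\mu,\tau)\mapsto\Big(\mathrm{pr}\big(\mu+q(\sigma(\mu,\tau))-q(x_0)\big),\ \chi(\sigma(\mu,\tau))\Big)$$
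has a fixed point $(\mu,\tau)$. Let $x=\sigma(\mu,\tau)$. The first fixed point equation says that $\mu$ maximizes $\langle\cdot,q(x)-q(x_0)\rangle$ over the cube. So \eqref{section} becomes
$$\|q(x)-q(x_0)\|_1+\max(\tau,0)\,x^TD(\mu)x\le\eta .$$
In particular $x\in K$. If $x\notin K_0$, then $\tau=-1$ and $x=g\in K_0$, which is absurd. So $x\in K_0$ and $\tau=T$. Lemma~\ref{lem:D} now gives $1=T\omega^2\le T\,x^TD(\mu)x\le\eta<1$, a contradiction.
\end{proof}

The next lemma is a routine truncation argument.

\begin{lemma}\label{lem:lln}
Under the moment condition of Theorem~\ref{thm:main}(b), $\max_u\|\hat\theta_u-\theta_u\|=o(\epsilon_n)$ almost surely.
\end{lemma}
\begin{proof}
Since $\epsilon_n$ is non-increasing, it suffices to treat the mean of $n$ copies $\xi_j$ of one entry $\xi$ of $Z_uZ_u^T$. Note that $\E[|\xi|L(|\xi|)]<\infty$. Split each term according to whether $|\xi_j|\le n^{1/4}$. By Hoeffding's inequality, the centred mean of the bounded parts exceeds $an^{-1/8}$ in absolute value with probability at most $2\exp(-a^2n^{1/4}/2)$. By Borel--Cantelli it is $o(n^{-1/8})$ almost surely.

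For $b>0$ put $G_b(t)=|t|L(|t|)1_{|t|>b}$. Once $n^{1/4}\ge b$, the centred mean of the remaining parts is bounded in absolute value by
$$\frac1{L(n^{1/4})}\Big(\frac1n\sum_{j\le n}G_b(\xi_j)+\E G_b(\xi)\Big).$$
The bracket tends to $2\E G_b(\xi)$ almost surely, and this tends to zero as $b\to\infty$.
\end{proof}

The last lemma shows that every discontinuity of $\B$ is visible from below. Write $\vartheta\prec\theta$ if every $\theta_u-\vartheta_u$ is positive definite.

\begin{lemma}\label{lem:below}
Let $\theta\in N_*$ and let $\mathcal D\subset\Theta^k$ be dense. There are $c>0$ and $\theta^1\prec\theta^2\prec\cdots$ in $\mathcal D$ such that $\theta^j\to\theta$ and $d_H(\B(\theta^j),\B(\theta))\ge c$ for all $j$.
\end{lemma}
\begin{proof}
By Proposition~\ref{prop:basic} and compactness, discontinuity at $\theta$ gives $\beta^0\in\B(\theta)$, $c>0$ and $\vartheta^j\to\theta$ with $d(\beta^0,\B(\vartheta^j))\ge2c$. A limit point of elements of the $\B(\vartheta^j)$ is a point $\beta^1\in\B(\theta)$ with $\|\beta^1-\beta^0\|\ge2c$. So every singleton has Hausdorff distance at least $c$ from $\B(\theta)$. Consider the open set
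$$O=\{\vartheta\in\Theta^k:\ \vartheta\prec\theta,\ \ R_\vartheta(\beta)\notin P\text{ whenever }\|\beta-\beta^0\|\le c\}.$$
For $\vartheta\in O\setminus N$, both cases of Proposition~\ref{prop:generic} give $d_H(\B(\vartheta),\B(\theta))\ge c$. The set $(O\setminus N)\cap\mathcal D$ is dense in $O$. It therefore suffices to prove that $\theta$ is in the closure of $O$. Indeed, the $\theta^j$ can then be chosen inductively, because $\{\vartheta:\theta^j\prec\vartheta\}$ is a neighbourhood of $\theta$.

If $R_\theta^{-1}(P)=\emptyset$, then $(1-t)\theta\in O$ for small $t>0$, and we are done. Otherwise $R_\theta(\beta^0)$ and $R_\theta(\beta^1)$ lie in $P$, and so does their midpoint $\bar r$. Let $\bar\beta=(\beta^0+\beta^1)/2$. For $t\in(0,1)$, define an affine map $\Gamma_t$ on $k$-tuples of symmetric matrices by
\begin{equation}\label{dilate}
R_\vartheta\big((1-t)\beta+t\bar\beta\big)=(1-t)R_{\Gamma_t\vartheta}(\beta)+t\bar r\qquad\text{for all }\beta.
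\end{equation}
Let $G_u$ be the upper left $p\times p$ block of $\theta_u$. Expanding the square gives
$$R_{\theta,u}(\beta)-R_{\Gamma_t\theta,u}(\beta)=t(\beta-\bar\beta)^TG_u(\beta-\bar\beta)+\frac{t}{4(1-t)}(\beta^1-\beta^0)^TG_u(\beta^1-\beta^0).$$
The right side is strictly convex and positive. Hence $\Gamma_t\theta\prec\theta$, and $\Gamma_t\theta\to\theta$ as $t\to0$.

Fix $t$ so small that $\Gamma_t\theta\in\Theta^k$ and $t\|\bar\beta-\beta^0\|<c$. For large $j$ we have $\Gamma_t\vartheta^j\in\Theta^k$ and $\Gamma_t\vartheta^j\prec\theta$. Suppose that $R_{\Gamma_t\vartheta^j}(\beta)\in P$ for some $\beta$ with $\|\beta-\beta^0\|\le c$. By \eqref{dilate} and the convexity of $P$, the point $(1-t)\beta+t\bar\beta$ then lies in $R_{\vartheta^j}^{-1}(P)=\B(\vartheta^j)$. Its distance from $\beta^0$ is less than $2c$, a contradiction. Thus $\Gamma_t\vartheta^j\in O$. Let $j\to\infty$ and then $t\to0$.
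\end{proof}

We can now prove the two theorems.

\begin{proof}[Proof of Theorem~\ref{thm:cand}]
We have $1/\delta\le9k/\eta$. There are $(2/\delta+1)^k$ vertices, each costing $O(kp^2+p^3)$ operations. There are $k!(2/\delta)^k$ simplices, and restricting $q$ to one $V_\Delta$ costs $(2k)^{O(1)}p^2$. Each simplex gives $(1/\delta+1)^k$ systems \eqref{small}. Each system costs $(2k)^{O(k)}$ operations and yields at most that many points, and each point is mapped to $\beta(x)$ in $O(p^2)$ operations. This proves the bounds on size and cost.

Let $s_0=\hat s(\beta^0)=z(\beta^0)^TSz(\beta^0)$ and $x_0=S^{1/2}z(\beta^0)/\sqrt{s_0}$. This is a unit vector with $\beta(x_0)=\beta^0$. By Lemma~\ref{lem:key}, a path in $K$ joins $x_0$ to some $x_1\in V_\Delta$. Choose a grid point $c$ with $\|q(x_1)-c\|_\infty\le\delta/2$. Then $(x_1,y)$ solves \eqref{small} for some $y$. It is joined, within the solution set of \eqref{small}, to a point found in step 3. On that solution set, any two values of $q$ differ by at most $k\delta\le\eta/8$ in $\|\cdot\|_1$. So a path of unit vectors joins $x_0$ to a point from step 3, and along it
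$$\|q(x)-q(x_0)\|_1\le9\eta/8\le2\eta.$$

For unit $x$, the definition of $S$ gives $\zeta(x)^2=1-\sum_uq_u(x)$. Along the path, therefore, $|\zeta(x)^2-1/s_0|\le2\eta\le1/(2s_0)$. Hence $\beta(x)$ is defined and continuous along the path, and it ends in $\C_\eta$. Put $s=\hat s(\beta(x))=\zeta(x)^{-2}$. Then $s\le2s_0$ and $|s-s_0|\le2\eta ss_0$. Since $\hat R(\beta(x))=sq(x)$ and $\|q(x_0)\|_1=1-1/s_0$,
$$\|\hat R(\beta(x))-\hat R(\beta^0)\|_1\le2\eta s+2\eta ss_0(1-1/s_0)=2\eta ss_0\le4\eta s_0^2 .$$
The last claim follows from $|\phi(r)-\phi(r')|\le W\|r-r'\|_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Parts (a) and (b).} We work on the almost sure event that $\hat\theta\to\theta$ and, in case (b), that the conclusion of Lemma~\ref{lem:lln} holds. Take $Q$ from Proposition~\ref{prop:basic} and let $n$ be large. The functions $\hat s$ are uniformly bounded on $Q$, and $\eta=\epsilon_n^2$. By Theorem~\ref{thm:cand}, every $\beta^0\in Q$ is joined to a candidate by a path on which $\hat f\le\hat f(\beta^0)+\epsilon_n/2$. In particular,
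$$v(\hat\theta)+\epsilon_n\le\hat t\le v(\hat\theta)+\tfrac32\epsilon_n,\qquad \hat B^+(\bn)\subset Q .$$
Put $\vartheta=\hat\theta$ in case (a) and $\vartheta=\theta$ in case (b). In both cases $d_H(\B(\vartheta),\B)\to0$ and $\sup_Q|\hat f-f_\vartheta|=o(\epsilon_n)$. It follows that for large $n$:
\begin{itemize}
\item[(i)] every point of $\B(\vartheta)$ is joined to a candidate by a path in $\hat B^+(\bn)$;
\item[(ii)] $f_\vartheta\le v(\vartheta)+2\epsilon_n$ on $\hat B^+(\bn)$.
\end{itemize}
By (i), $\B(\vartheta)\subset\hat B^+(\bn)$. By (ii) and Proposition~\ref{prop:basic}, the points of $\hat B^+(\bn)$ approach $\B$ uniformly. Hence $d_H(\hat B^+(\bn),\B)\to0$.

For small $a>0$, the open $a$-neighbourhoods of the finitely many components of $\B$ are disjoint. For large $n$ they cover $\hat B^+(\bn)$, and each contains a point of $\B(\vartheta)$. The path in (i) from that point cannot leave the neighbourhood. It ends in $\C\cap\hat B^+(\bn)$, hence within $\rho_n$ of $\hat B(\bn)$, by maximality. Since $a$ is arbitrary and $\rho_n\to0$, \eqref{cons} follows.

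Let $\B$ be finite. Then \eqref{cons} gives $d_H(\hat B(\bn),\B)\to0$, so $|\hat B(\bn)|\ge|\B|$ for large $n$. For the reverse inequality, let $\mathcal V'=\{\theta\}$ in case (b). In case (a) with $\theta\notin N$, let $\mathcal V'$ be a small closed ball around $\theta$ that misses $N$. On $\mathcal V'$, the map $\B(\cdot)$ is continuous and has constant cardinality. Thus $d(\beta,\B(\theta'))$ and $f_{\theta'}(\beta)-v(\theta')$ are continuous semialgebraic functions with the same zeros on the compact set $\mathcal V'\times Q$. The {\L}ojasiewicz inequality \citep[Corollary 2.6.7]{BCR} gives $C,\alpha>0$ with
$$d(\beta,\B(\theta'))\le C\big(f_{\theta'}(\beta)-v(\theta')\big)^\alpha\qquad\text{on }\mathcal V'\times Q.$$
By (ii), $\hat B(\bn)$ is eventually covered by $|\B|$ balls of radius $C(2\epsilon_n)^\alpha=o(\rho_n)$. For large $n$, each ball contains at most one of its points. So $|\hat B(\bn)|=|\B|$.

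\emph{Part (c).} Take $c$ and $\theta^j$ from Lemma~\ref{lem:below}. By the spectral theorem, every positive definite matrix is the second moment matrix of a symmetric, finitely supported law. We construct such laws $F_u^j$ with second moments $\theta_u^j$, starting from any $F^1_u$. Given the $F^j_u$, use the hypothesis to choose $n_j>n_{j-1}$ (with $n_0=0$) such that the event
$$E_j=\{d_H(\tilde B_{n_j},\B(\theta^j))\le c/2\}$$
has probability at least $1-2^{-j}$ under these laws. Put $\alpha_j=2^{-j}/(kn_j)$. Let $G^j_u$ be a symmetric, finitely supported law with second moment matrix $\theta_u^j+(\theta_u^{j+1}-\theta^j_u)/\alpha_j$. This matrix is positive definite because $\theta^j\prec\theta^{j+1}$. Then
$$F_u^{j+1}=(1-\alpha_j)F_u^j+\alpha_jG_u^j$$
has second moment matrix $\theta_u^{j+1}$.

Let $\pi_j=\prod_{i\ge j}(1-\alpha_i)$, so that $\pi_j\to1$. The measures $\pi_jF_u^j$ increase in $j$ to a symmetric probability law $F_u$. By monotone convergence, applied to squares of linear forms, $F_u$ has second moment matrix $\lim_j\pi_j\theta^j_u=\theta_u$. We have $F_u\ge\pi_jF_u^j$ and
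$$\pi_j^{kn_j}\ge1-kn_j\sum_{i\ge j}\alpha_i\ge1-2^{1-j}.$$
So under the laws $F_u$, the event $E_j$ has probability at least $(1-2^{1-j})(1-2^{-j})$, which tends to $1$. On $E_j$ we have $d_H(\tilde B_{n_j},\B(\theta))\ge c/2$. This proves (c), with the constant $c/2$.

\emph{Part (d).} Evaluating $\hat f$ at one candidate costs $O(k(p^2+m))$ operations, and the greedy selection costs $O(p|\C|^2)$. The claim follows from Theorem~\ref{thm:cand} with $\eta=\epsilon_n^2$.
\end{proof}

\end{document}
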